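# An Exponential Separation Between the Classical and the Policy-Gradient Actor-Critic in Goal-Directed Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing every action is known to make Q-learning find a goal of a deterministic state space in polynomial time. We ask whether it does the same for actor-critic algorithms. We study the two textbook one-step algorithms in tabular, undiscounted, zero-initialized form, with constant step sizes and no bonuses or regularization. The *classical* actor adjusts only the preference of the executed action. We prove that, with suitable step sizes, it reaches a goal with high probability after $\tilde O(nAd^2)$ steps in every state space with $n$ states, at most $A$ actions per state, and optimal expected goal distances at most $d$. The *policy-gradient* actor differs by a single term. We prove that its expected time to the goal is infinite in a deterministic state space with four states, for every critic step size $\alpha<1$ and every actor step size $\beta$. Typical runs can fail as well. For every $\alpha\le1/2$ and $\beta\le m\alpha$, there is a probabilistic state space of size polynomial in $m$ in which it needs $2^m$ steps with probability $1-o(1)$. Thus two algorithms with the same critic and the same step sizes can differ exponentially, in favor of the one that does not follow the gradient.

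**Keywords:** action-penalty representation, actor-critic algorithms, complexity, goal-directed exploration, policy gradient, temporal-difference learning

## 1. Introduction

In a **goal-directed exploration problem**, an agent has to reach a goal state of an unknown state space for the first time. An uninformed learner can need exponential time for this task (Whitehead, 1991). Koenig and Simmons (1996) showed that Q-learning needs no exploration mechanism to avoid this. If every action is penalized, zero-initialized Q-learning solves every safely explorable deterministic problem in polynomial time. Rarely tried actions keep their optimistic values and therefore attract the agent.

An **actor-critic algorithm** receives a similar signal, because its critic overrates rarely visited states. Whether the actor can exploit this signal is a separate question. Convergence results for these algorithms assume sufficient exploration or ergodicity (Konda and Borkar, 1999; Konda and Tsitsiklis, 2003), and recent rates involve distribution-mismatch coefficients (Kumar et al., 2026). Related methods that explore provably well use explicit bonuses (Shani et al., 2020; Jin et al., 2021). The exponential lower bounds of Agarwal et al. (2021) and Li et al. (2023) concern exact gradients. They do not apply to a learned critic, whose errors are what could direct the exploration.

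We answer the question for both textbook actors in the tabular, undiscounted setting with constant step sizes. The classical actor (Sutton, 1990; Sutton and Barto, 1998, Section 6.6), which descends from Barto, Sutton, and Anderson (1983), is tractable if its critic is slow enough. This holds even in probabilistic state spaces. The policy-gradient actor (Sutton and Barto, 2018, Section 13.5) is intractable. Our exponential lower bound for its typical runs covers every critic step size up to $1/2$ and every bounded ratio of actor step to critic step. In particular, neither very small steps nor a separation of time scales repairs it. To our knowledge, neither result was known.

It has been observed that softmax policy gradients recover slowly from a nearly deterministic policy (Hennes et al., 2020; Mei et al., 2020). We show that the algorithm drives itself into such policies, although all rewards are equal, and that it does so in a self-amplifying way.

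## 2. Notation and Assumptions

The state space has $n$ states, some of which are goal states. State $s$ has the action set $A(s)$, and $A:=\max_s|A(s)|$. Each action has a fixed distribution over successor states. The state space is **deterministic** if all of these distributions are point masses. A **step** is one action execution.

The **goal distance** $gd(s)$ is the smallest expected number of steps in which an informed agent can reach a goal state from $s$. We write $d:=\max_s gd(s)$ and consider only **safely explorable** state spaces, those with $d<\infty$. Logarithms are natural.

## 3. A General Actor-Critic Framework

The agent maintains a **value** $V(s)$ for every state and a **preference** $\theta(s,a)$ for every action. All of them start at zero. We write values as costs, so $V$ estimates the negative of the total reward. The policy is
$$\pi(a\mid s)=\frac{e^{\theta(s,a)}}{\sum_{b\in A(s)}e^{\theta(s,b)}}.$$
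The step sizes are $\alpha\in(0,1]$ and $\beta>0$. With a cost of one per action, the algorithm is as follows.

1. Let $s$ be the current state. Stop if it is a goal state.
2. Draw $a$ from $\pi(\cdot\mid s)$, execute it, and observe the successor $s'$.
3. Compute the **temporal-difference error** $\delta:=1+V(s')-V(s)$.
4. Set $V(s):=V(s)+\alpha\delta$.
5. Update the preferences of $s$, and go to 1.

Two actors fit this framework.

- The **classical actor** sets $\theta(s,a):=\theta(s,a)-\beta\delta$.
- The **gradient actor** sets $\theta(s,b):=\theta(s,b)-\beta\delta\,(\mathbf 1[b=a]-\pi(b\mid s))$ for all $b\in A(s)$.

Values are always non-negative, and goal states keep the value zero. The gradient actor keeps $\sum_b\theta(s,b)=0$.

## 4. Representations

The framework above uses the **action-penalty representation**. The alternative is the **goal-reward representation**, which rewards only the arrival at a goal state. With that representation and zero initial values, all temporal-difference errors vanish until the first arrival. Both actors then perform a random walk, which can take exponential time (Koenig and Simmons, 1996, Theorem 1). We therefore use action penalties throughout.

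Two other choices have little effect. Adding a constant to the initial values of all non-goal states changes nothing before the first arrival. Multiplying the penalty by a positive constant is equivalent to multiplying $\beta$ by it.

## 5. An Intractable Actor

This section concerns the gradient actor. A **trap** is a state with two actions, *stay* and *exit*. Let $x:=\theta(\text{stay})-\theta(\text{exit})$, so that $\pi_{\rm stay}=1/(1+e^{-x})$. The updates are
$$x:=x-2\beta\delta\,\pi_{\rm exit}\ \text{ after a stay},\qquad x:=x+2\beta\delta\,\pi_{\rm stay}\ \text{ after an exit}.\tag{1}$$

If the exit leads to a state of high value, then $x$ grows and the trap closes. Its own value rises while the agent stays. The trap is most tightly closed at about the time when the two values meet, so its value overshoots. Control engineers know this effect as integrator windup (Åström and Rundqwist, 1989). The overshoot can then close a second trap for even longer.

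### 5.1. Deterministic State Spaces

Consider a state space with a start state $s_0$, two traps $z_1,z_2$, and a goal. State $s_0$ has one action to each of the four states. Stays are self-loops. The exit of $z_1$ leads to $s_0$, and the exit of $z_2$ leads to $z_1$.

**Theorem 1.** *For all $\alpha\in(0,1)$ and $\beta>0$, the gradient actor needs an infinite expected number of steps to reach the goal of this state space.*

*Proof.* Let $H(x):=\lfloor e^x/(6(1+\beta))\rfloor$. Suppose that a trap is entered with preference difference $x$. By (1), the difference remains at least $x-1$ during $H(x)$ consecutive stays. These stays therefore occur with probability at least $1-H(x)e^{1-x}\ge1/2$.

Fix $\alpha,\beta$, let $t\to\infty$, and consider the following run.

1. The agent loops $t$ times in $s_0$.
2. It moves $s_0\to z_1\to s_0$. Now $z_1$ has a difference $x_1$ with $\alpha\beta(1-\alpha)t\le x_1=O(t)$.
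3. It enters $z_1$, stays $H(x_1)$ times, and exits. Now $V(z_1)\ge\alpha(1-\alpha)H(x_1)$.
4. It moves $s_0\to z_2\to z_1\to s_0$. Now $z_2$ has a difference $x_2\ge e^{\Omega(t)}$.
5. It enters $z_2$ and stays $H(x_2)$ times.

Before the last choice in $s_0$, the absolute errors in that state sum to $O(t)$. Each of the $t+4$ choices in $s_0$ thus has probability $e^{-O(t)}$. The difference of $z_1$ never exceeds $O(t)$, so the same holds for its three exits. The run has probability $e^{-O(t^2)}$ and length at least $\exp(e^{\Omega(t)})$. The product is unbounded. ∎

### 5.2. Probabilistic State Spaces

Theorem 1 rests on rare events. We now make almost every run take exponential time. The difficulty is that the step sizes may be so small that no single update matters.

We put the goal behind a lock that resists for a limited time and attach a tree of traps to its entrance. Every node of the tree has a *quota* of steps. We arrange that a child fills its quota before its parent does. Along a chain of traps, windup lets the quotas grow geometrically. Once single updates become large, three further levels reach the quota $2^m$.

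#### 5.2.1. The State Space

Let $m$ be a large integer, $\alpha\le1/2$, and $\beta\le m\alpha$. Put
$$c:=10^{-6},\qquad N:=m^{50},\qquad Q:=m^{C_1},$$
where $C_1$ is a large integer constant. All asymptotic statements are uniform in $\alpha$ and $\beta$. The symbol $\xi$ denotes any quantity of absolute value at most $m^{O(1)}/Q$, with an exponent that does not depend on $C_1$. We choose $C_1$ so large that each of the finitely many such bounds below is at most $m^{-2}$.

The **lock** has $r:=4m+1$ states: the start state, called the **root**, and gates $g_1,\dots,g_{4m}$. The goal is $g_{4m+1}$. Every gate $g_j$ has $Q^3$ actions. One of them, the **key**, leads to $g_{j+1}$. Each of the others leads to $g_{j+1}$ or to the root with probability $1/2$ each. The root has one action, which we also call a stay.

The root is also the root of a tree whose other nodes are traps. The exit of a trap leads to its parent. Whenever a node $z$ executes a stay, each child $y$ is **marked** independently with probability $K_y/\tau_z$. Here $\tau_z$ is the **quota** of $z$, and $\tau_0$ denotes the quota of the root. If some child is marked, the agent is **diverted** to the first such child. Otherwise a stay of the root leads to $g_1$, and a stay of a trap is a self-loop.

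Traps without children are **final**, and the other traps are **inner**. A final trap has quota $2^m$ and $K_y=1$. A diversion to it passes through a private corridor of $2m$ states with one action each.

The tree depends on the step sizes.

- **Case 1:** $\beta<2^{-m}$. There are no traps, and $\tau_0:=2^m$.
- **Case 2:** $\beta\ge2^{-m}$ and $\alpha>Q^{-2}$. The root has $m$ final children, and $\tau_0:=\lceil m^5/(\alpha\beta)\rceil$. Put $h:=4m/\beta$.
- **Case 3:** $\beta\ge2^{-m}$ and $\alpha\le Q^{-2}$. The tree is built as follows.

Write $u_z:=2\alpha\beta\tau_z$. The root has one child $z_1$, and
$$\tau_{z_1}:=\lceil Q/\beta\rceil,\qquad \tau_0:=m^5\tau_{z_1},\qquad h:=\frac{\alpha\tau_0}{mr},\qquad K_{z_1}:=\frac{200m}{\beta h}.$$
As long as $u_{z_j}<(\log m)^{-1/2}$, trap $z_j$ has one child $z_{j+1}$, with quota $\lceil(1+c)\tau_{z_j}\rceil$. Below this **chain** there are three levels:

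- The last trap of the chain has $N$ children with quota $\lceil\log m/(2\alpha\beta)\rceil$.
- Each of these has $N$ children with quota $\lceil8m/(\alpha\beta)\rceil$.
- Each of those has $N$ final children.

For an inner child $y$ of an inner trap $z$, define
$$w_z:=\lceil1/u_z\rceil,\qquad L_z:=\log(\tau_z/w_z),\qquad K_y:=\frac{2L_z}{(1-c)^2u_z}.$$
In Case 3, these definitions give, for inner traps $z$ and all traps $y$,
$$\beta\tau_z\ge Q,\qquad \alpha\tau_z\ge Q/m,\qquad \log Q\le L_z\le2m,\qquad (\alpha+\beta)(2K_y+m)=\xi.\tag{2}$$
The quotas of adjacent non-final nodes differ by a factor of $m^{O(1)}$.

In all cases the tree has $m^{O(1)}$ nodes and depth $O(m)$, and a stay is diverted with probability at most $1/2$. Exits and keys therefore give $d=O(m)$.

We generate all marks in advance, indexed by the child and the number of its parent's stay. A **sojourn** in a trap lasts from an entry from the parent until the next exit, and includes any visits to descendants. Each sojourn receives a fresh exponential random variable $E$ of mean one, its **clock**. The agent exits at the first step in the trap at which the sum of $\log(1+e^{-x})$ over the trap's steps in this sojourn exceeds $E$. This produces the correct action probabilities. If a completed sojourn has $\Lambda$ stays, and $x\in[x^-,x^+]$ until its exit, then
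$$Ee^{x^-}-1\le\Lambda\le E(1+e^{x^+}).\tag{3}$$

Let $\lambda_z$ be the number of stays that $z$ has executed so far. Let $\sigma$ be the first step that does one of the following:

- it reaches the goal;
- it makes $\lambda_z=\tau_z$ for some node $z$, in which case $z$ **wins**;
- it is **irregular**, meaning that it marks two children or brings the number of marks of some $y$ above $2K_y+m$.

Step $\sigma$ exists, since otherwise the number of steps would be bounded. It is irregular with probability $o(1)$. Indeed, a Chernoff bound gives probability at most $2^{-m}$ for too many marks of a given child. A node with several children has a double mark with probability at most $(\sum_yK_y)^2/\tau_z$, and these bounds sum to $o(1)$. We disregard the irregular outcome when we say that a node wins.

#### 5.2.2. The Critic

We first show that the value of an inner trap essentially counts its stays. The **drag** of a trap is the sum of the absolute changes of $x$ that its stays cause before step $\sigma$.

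**Lemma 1.** *Before step $\sigma$, the first state of each corridor has value at most $2m$, all lock states have value at most $2\alpha r\tau_0$, and every inner trap satisfies*
$$V(z)=\alpha\lambda_z+\xi\alpha\tau_z.$$
*With probability $1-o(1)$, all inner traps have drag at most one.*

*Proof.* After $j$ passes through a corridor, its first $2m-j$ states have value at most $j$, by induction. There are at most $m+2$ passes.

We prove the other two bounds together by induction on time. A step from the lock raises the maximum lock value by at most $\alpha$, if we include in this maximum the bound on the value of a diversion's successor. That bound is $2m$ or $2\alpha\tau_{z_1}$, and is at most $\alpha r\tau_0$. There are at most $r\tau_0$ steps from the lock, which proves the bound for the lock.

An undiverted stay of an inner trap $z$ has $\delta=1$. Its exits and diversions have $|\delta|\le m^{O(1)}\alpha\tau_z$, and by (2) there are $\xi/\alpha$ of them. Since $V(z)$ is $\alpha$ times the sum of its errors, the formula follows.

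At a step in $z$, the conditional expectation of the added drag is at most
$$2\beta\pi_{\rm exit}\Big(1+\sum_y\frac{K_y}{\tau_z}\,m^{O(1)}\alpha\tau_z\Big)\le4\beta\pi_{\rm exit}.$$
The expected sum of the probabilities $\pi_{\rm exit}$ is the expected number of exits, at most $2K_z+m$. By (2), the expected total drag of all inner traps is $\xi$. Markov's inequality completes the proof. ∎

In the lock, single errors can be very large. The next lemma shows that they are small on average. It treats the critic as an averaging process, in the spirit of potential arguments for consensus dynamics (Chazelle, 2011). Call a step between two lock states **ordinary**.

**Lemma 2.** *Suppose that, before step $\sigma$, there are $t$ ordinary steps and $\nu$ diversions from the root, and that the absolute errors of these diversions sum to $Z$. Then:*

*(a) the absolute errors of the ordinary steps sum to at most $3r(t+Z)$;*

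*(b) for every $h>0$, at most $h(r/\alpha+\nu)$ ordinary steps produce an updated value of at most $h$.*

*Proof.* Define a measure $\rho$ on the real line. It has mass one at $V(s)$ for each lock state $s$, except that the current state contributes only $1-\alpha$. The root counts as current while the agent is outside the lock.

An ordinary step $s\to s'$ merges the mass $1-\alpha$ at $V(s)$ with mass $\alpha$ from $V(s')$ at their barycenter. It then shifts this unit mass by $\alpha$. A diversion shifts the mass of the root by $\alpha\delta$.

(a) The potential $\iint|v-v'|\,d\rho\,d\rho$ starts at zero and is non-negative. By convexity, a merge lowers it by at least $2\alpha(1-\alpha)|V(s')-V(s)|\ge\alpha|\delta-1|$. A shift raises it by at most $2r$ times the length of the shift. Hence $\sum|\delta-1|\le2r(t+Z)$ over the ordinary steps.

(b) The potential $\int\min(v,h)\,d\rho$ lies in $[0,rh]$. By concavity, no ordinary step lowers it, and every step counted in (b) raises it by at least $\alpha$. A diversion leaves the root at least $1-\alpha$ times its value, so it lowers the potential by at most $\alpha h$. ∎

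#### 5.2.3. The Lock

**Lemma 3.** *Step $\sigma$ reaches the goal with probability $o(1)$.*

*Proof.* The preferences of a gate sum to zero, so their exponentials sum to at least $Q^3$. As long as all key preferences are at most one, every key has probability $\pi_{\rm key}\le3/Q^3$. During this time a run from the root passes all gates with probability at most $(3/4)^{4m}$. There are at most $\tau_0\le2^mQ^3$ runs, so the probability that one succeeds is $o(1)$.

It remains to bound the key preferences. We ignore the update of a step that reaches the goal and count its error as zero. At a gate, the key preference changes by at most $\beta|\delta|(\mathbf 1[\text{key}]+\pi_{\rm key})$. The outcome of the key has probability at least $1/2$ under every action. The conditional expectation of the absolute change is therefore at most $3\beta\pi_{\rm key}\,\mathbb E|\delta|$.

In all cases, $\alpha\nu=O(m^2)$ and $\beta\tau_0=O(m^5Q^2)$. Lemma 1 gives $Z\le3\alpha\nu r\tau_0$. By Lemma 2(a), the ordinary steps have total absolute error $O(m^4\tau_0)$. The expected total change of the key preferences, until one exceeds one or step $\sigma$ occurs, is thus $O(m^4\beta\tau_0/Q^3)=o(1)$. Markov's inequality applies. ∎

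#### 5.2.4. The Traps

We now show that, in Cases 2 and 3, the winner is almost certainly a final trap. We repeatedly use the following fact. If $z$ wins, then every earlier mark of a child of $z$ has led to a completed sojourn, and no child has filled its quota. We work on the event that all drags are at most one.

**Lemma 4.** *In Cases 2 and 3, the probability that the root or a parent of final traps wins is $o(1)$.*

*Proof.* Call a final trap $y$ with parent $z$ **favorable** if the following hold:

- it has no mark among the first $\tau_z/2$ stays of $z$;
- it has at least two marks among the first $\tau_z-1$ stays;
- its first clock is below $\log2$, and its second clock exceeds one.

These events are independent for different $y$ and have probability $\Omega(1)$. With probability $1-o(1)$, every parent of final traps thus has a favorable child.

A favorable trap exits at once on its first sojourn. If $V(z)\ge2m/\beta$ at that time, then (1) gives $x\ge2m$. During the next $2^m$ stays, $x$ remains above $2m-1$, and the second clock does not expire. Then $z$ cannot win. In Case 3, Lemma 1 gives $V(z)\ge\alpha\tau_z/4\ge2m/\beta$, as required.

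Now consider the root. Call one of its stays **low** if its value just before the stay is at most $h$. By Lemma 2(b), there are at most $1+\nu+h(r/\alpha+\nu)$ low stays up to step $\sigma$. After a diversion at any other stay, the root has value at least $h/2$.

In Case 2, there are $O(\tau_0/m^2)$ low stays. With probability $1-O(1/m)$, none of them marks a child. Since $h/2=2m/\beta$, the argument above applies.

In Case 3, there are at most $2\tau_0/m$ low stays. Write $K=K_{z_1}$, which tends to infinity and is at most $m2^m$. With probability $1-o(1)$, three things hold:

- the first $\tau_0-1$ stays carry at least $3K/4$ marks, by Chebyshev's inequality;
- at most $K/4$ marks fall on low stays, by Markov's inequality;
- the first $2K+m$ clocks of $z_1$ exceed $e^{-5m}$.

Suppose that the root wins. The terms $-V(z_1)$ in the exit errors of $z_1$ lower $x$ by at most $4\alpha\beta\tau_{z_1}(2K+m)=o(1)$ in total. Hence $x\ge-2$ and $\pi_{\rm stay}\ge1/9$ throughout. At least $K/2$ exits each gain at least $\beta h/9$ from the value of the root. During the last sojourn, therefore,
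$$x\ge(K/2-1)\beta h/9-2\ge10m.$$
By (3), this sojourn exceeds the quota of $z_1$, a contradiction. ∎

It remains to treat an inner trap $z$ with an inner child $y$. Write $\tau,u,w,L$ for the parameters of $z$, write $K$ for $K_y$, and let $x$ refer to $y$. Either $u\le2(\log m)^{-1/2}$ or $\log m\le u\le\log m+1$. In both cases $L/u\ge C_1/2$. By Lemma 1, every exit of $y$ satisfies
$$2\beta\delta=u\Big(\frac{\lambda_z}{\tau}-\frac{\lambda_y}{\tau}+\xi\Big).\tag{4}$$

Trap $y$ becomes **primed** when an exit first leaves $x\ge L-3\log L$. It becomes **armed** when an exit first leaves $x\ge L-8$. We take its clocks from three independent sequences: one until it is primed, one from then until it is armed, and one afterwards. This does not change the law of the process. The next lemma says that the child is armed shortly before the parent would fill its quota.

**Lemma 5.** *There is an event $F_y$, determined by the marks of $y$ and its first two clock sequences, with the following properties.*

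*(a) Its probability is at least $1-O(u)-O(\log m)e^{-\Omega(1/u)}$ if $u\le1$, and is $\Omega(1)$ otherwise.*

*(b) If $F_y$ holds and $z$ wins, then $y$ becomes armed at a time when*
$$x\le L-7+2u,\qquad \lambda_y\le\tau/4,\qquad \lambda_z\ge(1-2c)\tau.$$
*It afterwards completes at least $cL/(2u)$ sojourns.*

*Proof.* Let $F_y$ be the intersection of three events.

- For all $s\in[0,1]$, the number of marks of $y$ among the first $s\tau$ stays of $z$ is within $cK/100$ of $sK$.
- The first $\lfloor2K\rfloor$ clocks of the first sequence sum to at most $4K$.
- When the second sequence is cut into blocks of $w$ clocks, each of the first $\lceil(1+9(\log L)/u)/w\rceil$ blocks sums to at most $2w$.

The first two events fail with probability $O(1/K)=O(u/L)$, by the inequalities of Kolmogorov and Chebyshev. This is below $1/2$ for large $C_1$. If $u\le1$, there are $O(\log m)$ blocks, and each fails with probability $e^{-\Omega(w)}$. Otherwise there are at most 20 blocks, and each succeeds with probability at least $1/2$. This proves (a).

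*Until $y$ is primed.* By (3),
$$\lambda_y\le4K(1+e^{L+1}/L^3)=O(\tau/L^2).$$
Let $s_j$ be the value of $\lambda_z/\tau$ at the $j$th mark, and let $S_i:=u\sum_{j\le i}s_j$. Let $\pi_j$ be the value of $\pi_{\rm stay}$ at the $j$th exit. By (1) and (4), this exit adds $\pi_ju(s_j+O(L^{-2}))$ to $x$. The error terms sum to $o(1)$. After $i$ exits, $x$ is therefore within 2 of $\sum_{j\le i}\pi_jus_j$.

It follows that $\pi_j\ge1/9$, and then that $1-\pi_j\le e^{2-S_{j-1}/9}$. Consequently,
$$\sum_j(1-\pi_j)us_j\le\int_0^\infty\min\big(1,e^{2-(v-u)/9}\big)\,dv=u+27,$$
and so $S_i-u-29\le x\le S_i+2$.

By the first event and summation by parts, the marks up to time $s\tau$ give
$$S_i=L\,(s^2\pm c/25)/(1-c)^2.$$
This is at most $(1-c)L$ for $s=1-2c$, and at least $(1+c/2)L$ for $s=1-c/2$. Hence $y$ is primed at a time when $1-2c\le\lambda_z/\tau\le1-c/2$.

*From then until $y$ is armed.* By (4),
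$$\text{an exit with }\lambda_z\ge(1-2c)\tau,\ \ \lambda_y\le\tau/2,\ \ x\ge3\ \text{ raises }x\text{ by at least }u/3.\tag{5}$$
We show by induction that $\lambda_y\le\tau/4$ at the end of the $i$th sojourn of this period. This sojourn starts with $x<L-8$. Applying (5) to the earlier sojourns gives $i\le1+9(\log L)/u$. It also gives $x\le L-7-(i-j)u/3$ during each sojourn $j\le i$. Summing (3) over the blocks, the number of stays in this period is at most
$$2e^{L-7}\cdot2w\Big(1+\sum_{q\ge0}e^{-q/3}\Big)<\tau/50.$$
This completes the induction.

The exit that arms $y$ adds at most $2u$, so $x\le L-7+2u$. The number of sojourns that remain is at least $0.48cK-2-9(\log L)/u\ge cL/(2u)$. ∎

**Lemma 6.** *The probability that an inner trap with inner children wins is $o(1)$.*

*Proof.* Let $E_1,E_2,\dots$ be the third clock sequence of a child $y$ of $z$.

*Traps with one child.* Let $I:=10^5w$. With probability $1-O(u)$, we have $\sum_{j\le I}E_j\ge I/2$. Suppose that this and $F_y$ hold and that $z$ wins. Then $y$ completes $I$ sojourns after it is armed, and $\lambda_y<(1+c)\tau$ throughout.

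By (4), each of these exits lowers $x$ by at most $4cu$. Since $uw\le2$, we have $x\ge L-9-4cuI\ge L-10$ during all $I$ sojourns. By (3), they contain at least
$$\tfrac12Ie^{L-10}-I=\big(\tfrac12\,10^5e^{-10}-o(1)\big)\tau>2\tau$$
stays, a contradiction. The numbers $u$ grow geometrically along the chain and are at most $(\log m)^{-1/2}$ here. The failure probabilities therefore sum to $o(1)$.

*Traps with $N$ inner children.* Let
$$Y:=\log(w\tau_y/\tau)+10,\qquad I:=\lceil3Y/u\rceil.$$
Call $y$ **lucky** if $F_y$ holds, $E_j\le e^{-3uI}$ for all $j\le I$, and $E_{I+1}\ge1$. This has probability $\Omega(2^{-I}e^{-3uI^2})$.

At the end of the chain, $Y=O(\log\log m)$, and the probability is $m^{-o(1)}$. One level lower, $I\le4$, and it is $\Omega(m^{-48})$. Different children are lucky independently, and $N=m^{50}$. With probability $1-o(1)$, every such trap therefore has a lucky child.

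Suppose that $y$ is lucky and $z$ wins. At both levels $I+1\le cL/(2u)$, so $y$ completes $I+1$ sojourns after it is armed. During the first $I$ of them, $x\le L-6+2uI$. By (3), they contain at most
$$2Ie^{L-6-uI}\le2e^{-6}\tau$$
stays, because $I/w\le uI\le e^{uI}$. Hence (5) applies to all $I$ exits. During the next sojourn,
$$x\ge L-9+Y=\log\tau_y+1.$$
By (3), this sojourn fills the quota of $y$, a contradiction. ∎

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $m$, all $0<\alpha\le1/2$, and all $0<\beta\le m\alpha$. There is a safely explorable state space, depending on $m$, $\alpha$, and $\beta$, with $n,A\le m^C$ and $d\le Cm$, in which the gradient actor needs at least $2^m$ steps to reach the goal with probability $1-o(1)$. The term $o(1)$ is uniform in $\alpha$ and $\beta$.*

*Proof.* By Lemma 3, some node wins with probability $1-o(1)$. In Case 1 it is the root. In Cases 2 and 3 it is a final trap with probability $1-o(1)$, by Lemmas 4 and 6. In each case the winner has quota $2^m$ and fills it before the goal is reached. ∎

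## 6. A Tractable Actor

We now turn to the classical actor. We allow repeated **trials**: after reaching a goal, the agent is placed in an arbitrary non-goal state and keeps its values and preferences.

The analysis follows the plan of Koenig and Simmons (1996). The sum of the values grows with the number of steps, and each value is bounded in terms of the goal distance.

**Lemma 7.** *Suppose that the first $t$ steps belong to $k$ trials, and let $v_i$ be the value of the $i$th start state when its trial begins. After these steps,*
$$(1-\alpha)t\le\sum_{i=1}^kv_i+\frac1\alpha\sum_sV(s).$$

*Proof.* The sum of all errors is $\sum_sV(s)/\alpha$. A step changes the value of its successor only if it is a self-loop, and then it raises this value by $\alpha$. Hence
$$\delta_j\ge1-\alpha+V_{j+1}(s_{j+1})-V_j(s_j).$$
Sum over each trial and use $V\ge0$. ∎

The reason for the second property is that the actor and the critic record the same numbers. Let $\mu(s,a)$ be the sum of the errors of all executions of $a$ in $s$. Then
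$$\theta(s,a)=-\beta\mu(s,a),\qquad V(s)=\alpha\sum_{a\in A(s)}\mu(s,a).\tag{6}$$
A large rise of $V(s)$ thus forces a large fall in the preferences of the actions that caused it. This rules out windup. For the gradient actor, that fall is damped by the probability of the other actions, as (1) shows.

Fix $0<\varepsilon\le1$ and $\ell\ge1$. We assume that
$$\alpha A\le\frac{\varepsilon^2}{64d\ell},\qquad\text{or that the state space is deterministic and }\ \alpha A\le\frac{\varepsilon}{12d}.\tag{7}$$
The actor step size is arbitrary. Put $\eta:=\alpha A$ and $\kappa:=1+2\eta\ell/\beta$.

**Lemma 8.** *Assume (7). For every $T$, with probability at least $1-(n+A)Te^{-\ell}$, all states satisfy $V(s)\le(1+\varepsilon)\kappa\,gd(s)$ throughout the first $T$ steps.*

*Proof.* Let
$$b(s):=(1+\varepsilon)\,gd(s)-\frac{\varepsilon\,gd(s)^2}{4d}\in[0,2d].$$
As a function of $gd$, this has slope between $1+\varepsilon/2$ and $2$. For each non-goal state $s$, fix an optimal action $a^*$. Let $s'$ be its random successor, and let $D:=gd(s')-gd(s)$. Then $\mathbb ED=-1$, and the variance $v_s$ of $b(s')$ is at most $4\,\mathbb ED^2$. Expanding the quadratic gives
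$$\mathbb E\,b(s')+\frac{\varepsilon v_s}{16d}\le b(s)-1-\frac\varepsilon2.\tag{8}$$

We use two events. The first is that, during the first $T$ steps, every executed action satisfies
$$\mu(s,a)\le\min_{a'}\mu(s,a')+\ell/\beta.\tag{9}$$
By (6), it fails with probability at most $ATe^{-\ell}$.

For the second, let $s_1',s_2',\dots$ be the independent outcomes of the successive executions of $a^*$ in $s$. Put $X_i:=b(s_i')-\mathbb Eb(s')$ and $\eta_s:=\alpha|A(s)|\le\eta$. For a given $k$, put $\omega_i:=\eta_s(1-\eta_s)^{k-i}$. The event is that, for all $s$ and all $k\le T$,
$$\sum_{i\le k}\omega_iX_i\le\frac{\varepsilon v_s}{16d}+\frac\varepsilon4.\tag{10}$$
This is trivial in deterministic state spaces. Otherwise let $\gamma:=\varepsilon/(16d\eta)$. Since $|\gamma\omega_iX_i|\le1$ and $\sum_i\omega_i^2\le\eta$,
$$\mathbb E\exp\Big(\gamma\sum_i\omega_iX_i\Big)\le\exp(\gamma^2\eta v_s).$$
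The sum therefore exceeds $\gamma\eta v_s+\ell/\gamma$ with probability at most $e^{-\ell}$. By (7), $\ell/\gamma\le\varepsilon/4$. The second event thus fails with probability at most $nTe^{-\ell}$.

On both events, we prove $V\le\kappa b$ by induction on time. By the induction hypothesis, all errors so far are at most $1+2\kappa d\le3\kappa d$.

Let $q:=\eta_s\mu(s,a^*)$. When $a^*$ is executed, (6) and (9) give $V(s)\ge q-\eta\ell/\beta$. Hence
$$q_{\rm new}\le(1-\eta_s)q+\eta_s\big(1+\eta\ell/\beta+\kappa b(s')\big).$$
We unroll this recursion, as is standard for Q-learning (Jin et al., 2018). Using $\sum_i\omega_i\le1$, (10), and (8), we find that at all times so far
$$q\le\bar q:=1+\eta\ell/\beta+\kappa\big(b(s)-1-\varepsilon/4\big).$$
Here $\bar q\ge0$ by (8).

Every other action of $s$ is either untried or satisfied (9) just before its last execution. In both cases $\mu(s,a)\le\bar q/\eta_s+\ell/\beta+3\kappa d$. Therefore
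$$V(s)\le\bar q+\eta\ell/\beta+3\kappa d\eta=\kappa b(s)-\kappa\varepsilon/4+3\kappa d\eta\le\kappa b(s),$$
because (7) implies $\eta\le\varepsilon/(12d)$. ∎

**Theorem 3.** *Let $\ell\ge1$ and $\beta>0$. Suppose that $\alpha\le1/(64Ad\ell)$, or that the state space is deterministic and $\alpha\le1/(12Ad)$. Then the classical actor reaches a goal state within*
$$T_\ell:=\frac{3nd}\alpha+\frac{6nAd\ell}\beta$$
*steps with probability at least $1-(n+A)(T_\ell+1)e^{-\ell}$.*

*Proof.* Apply Lemma 8 with $\varepsilon=1$ and $T=\lfloor T_\ell\rfloor+1$. If the first trial lasted $T$ steps, Lemma 7 would give $(1-\alpha)T\le2\kappa(d+nd/\alpha)$. Since $\alpha\le1/12$, this implies $T\le3\kappa nd/\alpha=T_\ell$, a contradiction. ∎

With $\alpha=1/(64Ad\ell)$ and any $\beta\ge\alpha A\ell$, the bound is $O(nAd^2\ell)$. A logarithmic $\ell$ suffices for high probability.

In deterministic state spaces with $\alpha\le1/(12Ad)$, the theorem holds for every $\ell$ with the same step sizes. Integrating the tail shows that the expected number of steps is
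$$O\Big(\frac{nd}\alpha+\frac{nAd}\beta\log T_1\Big).$$
In particular, it is finite in the state space of Theorem 1.

**Corollary 1.** *For all large $m$, there are step sizes $\alpha=\beta=m^{-O(1)}$ and a state space with $n,A,d\le m^{O(1)}$ with the following property. With probability $1-o(1)$, the classical actor reaches the goal within $m^{O(1)}$ steps, whereas the gradient actor needs at least $2^m$ steps.*

*Proof.* Take $\alpha=\beta=1/(64Cm^{C+2})$ in Theorem 2, and apply Theorem 3 with $\ell=m$. ∎

## 7. Extensions

- *Task.* The classical actor also learns to reach goals almost optimally. Assume (7) and $\beta\ge2\alpha A\ell/\varepsilon$, so that $\kappa\le1+\varepsilon$. By Lemmas 7 and 8, the following holds with probability at least $1-(n+A)Te^{-\ell}$ for all $t\le T$:
$$t\le\frac{(1+\varepsilon)^2}{1-\alpha}\Big(\sum_igd(s^i)+\frac{nd}\alpha\Big).$$
Here the $s^i$ are the start states of the trials begun in the first $t$ steps, and an adversary may choose them.

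- *Step sizes.* Theorem 2 does not cover $\alpha>1/2$ or $\beta>m\alpha$. For those step sizes we have only the statement about expectations in Theorem 1, and only for $\alpha<1$. We have not tried to make the exponent $C$ small. Whether deterministic state spaces suffice for Theorem 2 remains open.

- *Algorithm.* Our lower bounds concern the rule of Section 3. They make no claim about discounting, decaying step sizes, entropy regularization, natural gradients, or critics that store action values.

## 8. Conclusion

We have studied whether action penalties alone let tabular actor-critic algorithms find goal states efficiently. The answer depends on the actor. With a sufficiently slow critic, the classical actor keeps every value below a multiple of its goal distance. It then needs only polynomially many steps in all safely explorable state spaces, including probabilistic ones, provided that the step sizes are at least inverse polynomial.

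The gradient actor lets values overshoot, and a state space can compound the overshoots. Its expected exploration time can be infinite. For $\alpha\le1/2$ and any bounded ratio $\beta/\alpha$, its typical exploration time can be exponential in a power of the size of the state space. The factor that turns the classical update into a policy-gradient update can therefore destroy its ability to explore.
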